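# Autonomous Neural Flows Can Approximate Any Operator without Lifting or Projection: Sharp Criteria in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He, and Tai proved that Leaky ReLU neural flows approximate continuous operators between Hilbert spaces, using time-dependent parameters together with a width, a lifting, and a projection adapted to the target. We show that an infinite-dimensional latent space makes all four unnecessary. For a Lipschitz map $\psi$ on a Banach space, the flow maps of the autonomous equations $z'=\mathcal Wz+b+\alpha\psi(z)$ approximate every continuous operator on compact sets if and only if the space is infinite-dimensional and $\psi$ is not affine. For $z'=\sigma(\mathcal Wz+b)$ on $L^p$, with any nonaffine Lipschitz activation, we determine the closure of the flow maps exactly and show that time dependence does not enlarge it. As applications, we characterize the fixed liftings and projections that give universal models, and we obtain universal networks that repeat one single-channel layer.

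## 1. Introduction

Shallow networks with a continuous nonpolynomial activation are universal on compact subsets of Euclidean space [13]. Corresponding theorems hold for neural operators [5, 10, 11], including injective ones [8] and ones that repeat a single block between a lifting and a projection [9]. These results allow the hidden width to increase with the accuracy.

Continuous-depth models are best understood in finite dimensions [6, 14]. For flows with a fixed nonlinearity and time-dependent affine controls, Cai and Duan [2] treated coordinatewise activations. Cai and Tai [3] then showed that, on $\mathbb R^d$ with $d\ge2$, a Lipschitz nonlinearity allows approximation of all orientation-preserving diffeomorphisms exactly when its weak divergence is nonconstant. General continuous maps require additional coordinates [19]. Autonomous flows face a further restriction: they cannot exchange and compress two disjoint balls [15].

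In infinite dimensions, Chen, He, and Tai [4] studied models $\mathcal R\circ\mathcal F^T_{\theta_t}\circ\mathcal P$. Here $\mathcal P$ and $\mathcal R$ are linear, and $\mathcal F^T_{\theta_t}$ is a flow with composition or separation structure on $D$ copies of a function space. Their main theorem [4, Theorem 4.3] gives universality between Hilbert spaces for Leaky ReLU activations. The width $D$ and the maps $\mathcal P,\mathcal R$ depend on the target and the accuracy. The trajectories in their proof consist of constant functions, so the theorem leaves open what the infinite-dimensional flow can approximate by itself.

In this work, we answer that question using flows with constant parameters.

- **Separation structure (Theorem 3.1).** On every infinite-dimensional Banach space, every nonaffine Lipschitz nonlinearity gives universal autonomous flows, with $D=1$ and $\mathcal P=\mathcal R=I$. Both infinite dimension and nonaffinity are necessary. None of the finite-dimensional obstructions above survives.
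- **Composition structure (Theorem 3.6).** On $L^p$, an operator $\mathcal O$ is a limit of time-$T$ maps exactly when $(\mathcal O(v)-v)/T$ takes values in the closure of the range of the activation. Autonomous flows with finite-rank weights suffice.

Corollary 4.2 recovers [4, Theorem 4.3] and extends it to Banach spaces, constant parameters, and all nonaffine Lipschitz activations.

Several ideas in the proofs have precedents. Furuya et al. [8] used spare directions of an infinite-dimensional space to obtain injectivity. Evaluating many neurons successively with one nonlinear element comes from delay-based computing [1, 17], and approximate delays also underlie the universality of neural oscillators [12]. We realize delays by the linear chain trick [16]. For the composition structure, we adapt the simulation of vector fields by recurrent networks [7, 18]. The additional difficulty here is that input, memory, and output share one state, and no projection removes the memory at the end. In the separation structure, moreover, an arbitrary nonlinearity acts on that memory.

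Section 2 introduces the models, and Section 3 contains the two main theorems. Section 4 treats prescribed liftings and projections, Section 5 treats finite depth, and Section 6 discusses limitations. A technical lemma is proved in Appendix A.

## 2. Autonomous neural flow operators

### 2.1. The flow models

All spaces are real, and Lipschitz always means globally Lipschitz. Let $\mathcal Z$ be a Banach space and let $\sigma,\psi:\mathcal Z\to\mathcal Z$ be Lipschitz. Following [4], the **composition structure** is

$$z'=\sigma(\mathcal W_tz+b_t),\tag{2.1}$$

and the **separation structure** is

$$z'=\mathcal W_tz+b_t+\alpha_t\psi(z).\tag{2.2}$$

The parameters $\mathcal W_t\in\mathcal L(\mathcal Z,\mathcal Z)$, $b_t\in\mathcal Z$, and $\alpha_t\in\mathbb R$ are piecewise constant, and are denoted collectively by $\theta_t$. By the Picard–Lindelöf theorem, solutions exist uniquely in both time directions. Thus $\mathcal F^T_{\theta_t}:z(0)\mapsto z(T)$ is a homeomorphism of $\mathcal Z$.

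**Definition 2.1.** A flow is *autonomous* if $\theta_t=\theta$ is constant. A family of maps $\mathcal X\to\mathcal Y$ is *universal* if, for every compact $\mathcal C\subset\mathcal X$, its restrictions to $\mathcal C$ are uniformly dense in $C(\mathcal C;\mathcal Y)$.

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain and $1\le p<\infty$. Scalar activations act pointwise on functions. The Leaky ReLU $\sigma_a$ is given by $\sigma_a(s)=s$ for $s\ge0$ and $\sigma_a(s)=as$ for $s<0$.

### 2.2. Shallow approximation on compact sets

The theorem of Leshno et al. [13] implies that, for a continuous nonpolynomial $f:\mathbb R\to\mathbb R$, the functions $s\mapsto f(as+c)$ span a dense subspace of the continuous functions on each compact interval. We need the following standard consequence; compare [5].

**Lemma 2.2.** *Let $\mathcal X,\mathcal Y$ be Banach spaces, $\mathcal C\subset\mathcal X$ compact, and $G:\mathcal C\to\mathcal Y$ continuous.*

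*(a) If $S\subset\mathcal Y$ and $G(\mathcal C)\subset\overline S$, then $G$ is a uniform limit of finite sums $\sum_i\rho_i(v)g_i$, where $g_i\in S$ and $(\rho_i)$ is a continuous partition of unity on $\mathcal C$.*

*(b) If $f:\mathbb R\to\mathbb R$ is continuous and nonpolynomial, then $G$ is a uniform limit of finite sums $\sum_i y_if(w_i(v)+c_i)$, with $y_i\in\mathcal Y$, $w_i\in\mathcal X^*$, and $c_i\in\mathbb R$.*

*Proof.* For (a), cover $G(\mathcal C)$ by finitely many open $\varepsilon$-balls with centers $g_i\in S$, and normalize the functions $(\varepsilon-\|G(v)-g_i\|)_+$ to have sum one. For (b), it suffices by (a) to treat scalar $G$. The functions $e^{w(v)}$, $w\in\mathcal X^*$, span a dense subspace of $C(\mathcal C)$ by the Stone–Weierstrass theorem. Now approximate the exponential by the result just quoted. ∎

## 3. Universal approximation properties of autonomous neural flows

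### 3.1. Flows with separation structure

**Theorem 3.1.** *Let $\mathcal Z\ne\{0\}$ be a Banach space, let $\psi:\mathcal Z\to\mathcal Z$ be Lipschitz, and let $T>0$. The following are equivalent.*

*(i) The time-$T$ maps of (2.2), with piecewise constant parameters, are universal.*

*(ii) The space $\mathcal Z$ is infinite-dimensional and $\psi$ is not affine.*

*(iii) For every compact $\mathcal C\subset\mathcal Z$, continuous $\mathcal O:\mathcal C\to\mathcal Z$, and $\varepsilon>0$, and for every sufficiently small $\alpha>0$, there are constant parameters $\theta=(\mathcal W,b,\alpha)$ such that*

$$\sup_{v\in\mathcal C}\|\mathcal O(v)-\mathcal F^T_\theta(v)\|\le\varepsilon ,$$

*where $\mathcal W$ is a multiple of the identity plus a finite-rank operator.*

The theorem covers every nonaffine Lipschitz scalar activation on $L^p(\Omega)$ or $C(\overline\Omega)$. It also covers the single neuron $\psi(z)=\max(z_1,0)e_2$ on $\ell^2$, whose finite-dimensional versions are divergence-free.

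The proof uses four lemmas. The first supplies directions that are almost unused by a compact set.

**Lemma 3.2.** *Let $\dim\mathcal Z=\infty$, let $\mathcal K\subset\mathcal Z$ be compact, let $V\subset\mathcal Z$ be a finite-dimensional subspace, and let $\eta>0$. There are $e\in\mathcal Z$ and $e^*\in\mathcal Z^*$ with*

$$\|e^*\|=e^*(e)=1,\qquad\|e\|\le2,\qquad e^*|_V=0,\qquad\sup_{\mathcal K}|e^*|\le\eta .$$

*Proof.* The span of $V$ and a finite $\eta$-net of $\mathcal K$ is a proper closed subspace. By the Hahn–Banach theorem, some $e^*$ of norm one vanishes on it. The definition of the dual norm gives $e$. ∎

The second lemma finds a scalar activation whose output can be measured independently of its input.

**Lemma 3.3.** *Let $\dim\mathcal Z\ge2$ and let $\psi$ be Lipschitz and nonaffine. There are $z_*,q\in\mathcal Z$ and $\ell\in\mathcal Z^*$ such that $\ell(q)=0$ and $s\mapsto\ell(\psi(z_*+sq))$ is not affine.*

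*Proof.* Suppose not. Whenever $\ell(q)=0$, the function $s\mapsto\ell(\psi(z+sq)-\psi(sq))$ is then affine. It is bounded because $\psi$ is Lipschitz, so it is constant. Hence every such $\ell$ annihilates

$$\Delta(z,q)=\psi(z+q)-\psi(z)-\psi(q)+\psi(0),$$

which gives $\Delta(z,q)\in\mathbb Rq$. By symmetry, $\Delta(z,q)\in\mathbb Rz$. Thus $\Delta$ vanishes on linearly independent pairs, and by continuity everywhere. The map $\psi-\psi(0)$ is therefore additive and continuous, hence linear, a contradiction. ∎

The third lemma produces a shallow network in which the neurons occur in pairs and the functionals annihilate all the vectors involved.

**Lemma 3.4.** *Let $\dim\mathcal Z=\infty$ and let $\psi$ be Lipschitz. Suppose that the conclusion of Lemma 3.3 holds with $z_*=0$. Given $\mathcal C,\mathcal O,\varepsilon$ as in Theorem 3.1, there are $q,y_1,\dots,y_n\in\mathcal Z$, $\ell,w_1,\dots,w_n\in\mathcal Z^*$, and $c_i^\pm\in\mathbb R$ such that, with $f(s)=\ell(\psi(sq))$,*

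$$\sup_{v\in\mathcal C}\Big\|\mathcal O(v)-\sum_{i=1}^ny_i\big[f(c_i^++w_i(v))+f(c_i^--w_i(v))\big]\Big\|<\varepsilon,\tag{3.1}$$

*and $\ell,w_1,\dots,w_n$ all vanish on $\operatorname{span}\{q,y_1,\dots,y_n\}$.*

*Proof.* Begin with $q,\ell$ from Lemma 3.3. Since $f$ is continuous and nonaffine, $\varphi(s)=f(s+h)-f(s)$ is nonconstant for some $h$. It is bounded, hence nonpolynomial. Apply Lemma 2.2(b) to $\varphi$ and use

$$\varphi(c+s)=[f(c+h+s)+f(-s)]-[f(c+s)+f(-s)].$$

This gives (3.1). We obtain the vanishing conditions by finitely many perturbations, each small enough to preserve that strict inequality.

First fix $q'$ with $\ell(q')=1$. Apply Lemma 3.2 with $\mathcal K=\mathcal C$, $V=\operatorname{span}\{q,q'\}$, and $\eta=\delta^2$, and set

$$\tilde q=q+\delta\big(e-\ell(e)q'\big),\qquad\tilde w_i=w_i-\delta^{-1}w_i(\tilde q)e^*.$$

Then $e^*(\tilde q)=\delta$ and $\ell(\tilde q)=\tilde w_i(\tilde q)=0$. Moreover, $\tilde q-q=O(\delta)$, and $\tilde w_i-w_i=O(\delta)$ on $\mathcal C$. For small $\delta$ we may therefore replace $q,w_i$ by $\tilde q,\tilde w_i$.

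Next treat $y_1,\dots,y_n$ in turn. At step $j$, let $S$ exceed by one the absolute values of all current arguments of $f$ in (3.1). Apply Lemma 3.2 with a new $\delta$ and

$$\mathcal K=\mathcal C\cup\{\psi(sq):|s|\le S\},\qquad V=\operatorname{span}\{q,y_1,\dots,y_n\},\qquad\eta=\delta^2 .$$

Replace $y_j$ by $\tilde y_j=y_j+\delta e$, and replace each $\lambda\in\{\ell,w_1,\dots,w_n\}$ by $\lambda-\delta^{-1}\lambda(\tilde y_j)e^*$. The new functionals vanish at $\tilde y_j$ and keep their values at $q$ and at the other $y_i$. They change by $O(\delta)$ on $\mathcal K$, so (3.1) persists for small $\delta$. ∎

The last lemma shows that an autonomous flow can follow a prescribed equation with memory, up to a relative error controlled by $\alpha$. For a signed measure $\nu$, write $|\nu|$ for its variation and $(U*\nu)(t)=\int_{[0,t]}U(t-s)\,d\nu(s)$. For a kernel $U$, the symbol $\|U\|$ denotes the function $t\mapsto\|U(t)\|$.

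**Lemma 3.5.** *Let $\dim\mathcal Z=\infty$, let $\psi$ be $L$-Lipschitz with $\psi(0)=0$, let $\mathcal C\subset\mathcal Z$ be compact, and let $\alpha,T,\eta>0$. Let $V$ be a finite-dimensional subspace. For $k=1,\dots,m$, let $c_k\in\mathbb R$, let $\lambda_k\in\mathcal Z^*$ vanish on $V$, and let $U_k\in C([0,T];V)$ satisfy $U_k(0)=0$. Put $\kappa=e^{2\alpha LT}-1$.*

*There are $\mu>1/\eta$, $b\in\mathcal Z$, and a bounded operator $\mathcal W$, with $\mathcal W+\mu I$ of finite rank, such that every solution of $z'=\mathcal Wz+b+\alpha\psi(z)$ with $z(0)=v\in\mathcal C$ satisfies*

$$\Big\|z(t)-e^{-\mu t}v-\sum_k(U_k*\nu_k)(t)\Big\|\le\kappa\sum_k\big(\|U_k\|*|\nu_k|\big)(t)+\eta\tag{3.2}$$

*on $[0,T]$. Here $\nu_k$ consists of an atom of mass $\lambda_k(v)$ at $0$ and the density $c_k+\alpha\lambda_k(\psi(z(s)))$.*

The proof is given in Appendix A.

**Proof of Theorem 3.1.** Clearly (iii) implies (i).

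To see that (i) implies (ii), note first that an affine $\psi$ gives affine flow maps, and these cannot approximate arbitrary data on three collinear points. Suppose next that $\dim\mathcal Z<\infty$. Let $\mathcal C$ consist of two disjoint closed unit balls with centers $q_1,q_2$, and put $\mathcal O(v)=v-q_i$ on the $i$th ball. If a continuous map $F$ is within distance one of $\mathcal O$, then $v\mapsto v-F(v)$ maps each ball into itself. By Brouwer's theorem, $F$ has a zero in each ball. Hence $F$ is not injective and cannot be a flow map.

It remains to prove that (ii) implies (iii). Rescaling time, we assume $T=4$. Take $z_*$ from Lemma 3.3, translate the state by $z_*$, and replace $\psi$ by $\psi(z_*+\cdot)-\psi(z_*)$. The resulting constants are absorbed in $b$, and $\mathcal C,\mathcal O$ are translated accordingly. Thus we may assume $z_*=0$ and $\psi(0)=0$, and take the network of Lemma 3.4.

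*Step 1: arranging the neurons in time.* Choose smooth $\chi_i:\mathbb R\to[0,1]$ with compact support in $((i-1)/n,i/n)$, and define

$$\beta_i(s)=\chi_i(s)-\chi_i(s-1),\qquad \mathbf w_s=\sum_i\beta_i(s)w_i,$$

$$g(s)=\sum_i\big(c_i^+\chi_i(s)+c_i^-\chi_i(s-1)\big),\qquad y(s)=n\sum_i\big(\chi_i(s)+\chi_i(s-1)\big)y_i .$$

All these functions are supported in $(0,2)$. If each $\chi_i$ equals one on all but a sufficiently small part of its interval, then (3.1) gives

$$\sup_{v\in\mathcal C}\Big\|\mathcal O(v)-\int_0^2y(s)f\big(\mathbf w_s(v)+g(s)\big)\,ds\Big\|<\varepsilon.\tag{3.3}$$

For $0\le s\le1$ we have $y(s+1)=y(s)$ and $\mathbf w_{s+1}=-\mathbf w_s$. Consequently,

$$\int_0^2\mathbf w_s\big(\psi(r\,y(s))\big)\,ds=0\qquad\text{for every }r\in\mathbb R.\tag{3.4}$$

These data are now fixed. In the rest of the proof, constants are independent of $\alpha\in(0,1]$, $v\in\mathcal C$, and $t\in[0,4]$.

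*Step 2: choosing the flow.* Apply Lemma 3.5 with $\eta=\alpha$, $V=\operatorname{span}\{q,y_1,\dots,y_n\}$, and the following triples $(\lambda_k,c_k,U_k(t))$:

$$\big(w_i,\,0,\,\beta_i(t)q\big)\quad(1\le i\le n),\qquad\big(0,\,1,\,g'(t)q\big),\qquad\big(\ell,\,0,\,\alpha^{-1}y(4-t)\big).$$

We obtain an autonomous flow with $\mu>1/\alpha$ whose trajectories satisfy

$$\begin{aligned}z(t)={}&e^{-\mu t}v+\big(\mathbf w_t(v)+g(t)\big)q+\alpha^{-1}\ell(v)\,y(4-t)\\&+\alpha q\int_0^t\mathbf w_{t-s}(\psi(z(s)))\,ds+\int_0^ty(4-t+s)\,\ell(\psi(z(s)))\,ds+E(t).\end{aligned}\tag{3.5}$$

The last integrand vanishes for $s\ge t-2$. Since $\kappa=O(\alpha)$, estimate (3.2) gives

$$\|E(t)\|\le C\|y(4-t)\|+C\alpha\Big(1+\alpha\int_0^t\|z\|\,ds+\int_0^{(t-2)_+}\|z\|\,ds\Big).\tag{3.6}$$

*Step 3: estimating the trajectories.* For $t\le2$, all terms containing $y$ vanish. Thus $\|z(t)\|\le C+C\alpha\int_0^t\|z\|\,ds$, and Gronwall's inequality gives $\|z(t)\|\le C$. Substituting this bound in (3.5) and (3.6), and using $\int_0^2e^{-\mu t}dt\le\alpha$, we find

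$$\int_0^2\big\|z(t)-\big(\mathbf w_t(v)+g(t)\big)q\big\|\,dt\le C\alpha.\tag{3.7}$$

For $2\le t\le4$, the bound on $[0,2]$ yields

$$\|z(t)-\alpha^{-1}\ell(v)y(4-t)\|\le C+C\alpha\int_0^t\|z\|\,ds .$$

Gronwall's inequality gives $\|z(t)\|\le C/\alpha$, and therefore

$$z(4-s)=\alpha^{-1}\ell(v)y(s)+O(1),\qquad0\le s\le2.\tag{3.8}$$

*Step 4: the terminal value.* Since $y(0)=0$, these bounds and (3.6) give $E(4)=O(\alpha)$. Also $\mathbf w_4=0$, $g(4)=0$, and $e^{-4\mu}\le\alpha$. Inserting (3.7) and (3.8) in (3.5), and using the Lipschitz property of $\psi$, we obtain

$$z(4)=\int_0^2y(s)f\big(\mathbf w_s(v)+g(s)\big)\,ds+\alpha q\int_0^2\mathbf w_s\big(\psi(\alpha^{-1}\ell(v)y(s))\big)\,ds+O(\alpha).$$

The second integral vanishes by (3.4), which is why the neurons were paired. Now (3.3) proves (iii) for all sufficiently small $\alpha$. ∎

### 3.2. Flows with composition structure

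In (2.1), the velocity is confined to the range of the activation. On $L^p$, this is the only restriction.

**Theorem 3.6.** *Let $\mathcal Z=L^p(\Omega)$, let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and nonaffine, and put $I_\sigma=\overline{\sigma(\mathbb R)}$. Let $T>0$, let $\mathcal C\subset\mathcal Z$ be compact, and let $\mathcal O:\mathcal C\to\mathcal Z$ be continuous. The following are equivalent.*

*(i) $\mathcal O$ is a uniform limit on $\mathcal C$ of time-$T$ maps of (2.1).*

*(ii) For every $v\in\mathcal C$, the function $(\mathcal O(v)-v)/T$ takes values in $I_\sigma$ almost everywhere.*

*(iii) $\mathcal O$ is a uniform limit on $\mathcal C$ of autonomous time-$T$ maps of (2.1) with $\mathcal W$ of finite rank.*

*In particular, these flows are universal if and only if $\sigma$ is onto.*

Thus $\sigma_a$ gives universality for $a>0$, $a\ne1$. For $a\le0$, including ReLU, the approximable operators are exactly those with $\mathcal O(v)\ge v$.

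*Proof.* Clearly (iii) implies (i). The $I_\sigma$-valued functions form a closed convex subset of $\mathcal Z$. This set contains every velocity of (2.1), and hence every time average of velocities. So (i) implies (ii). Assume (ii) and fix $\varepsilon>0$.

*Step 1: a finite-dimensional reference system.* Apply Lemma 2.2(a) to $(\mathcal O(v)-v)/T$ and the set of simple functions with values in $\sigma(\mathbb R)$. We obtain a measurable partition $A_1,\dots,A_m$ of $\Omega$ and continuous functions $\gamma_j$ on $\mathcal C$ with

$$\sup_{v\in\mathcal C}\Big\|\mathcal O(v)-v-T\sum_j\gamma_j(v)\mathbf 1_{A_j}\Big\|\le\varepsilon/4 .$$

All $\gamma_j$ take values in one nondegenerate interval $[\sigma(s_0),\sigma(s_1)]$. Hence there are continuous $\tau_j:\mathcal C\to[0,T]$ such that

$$T\gamma_j(v)=\tau_j(v)\sigma(s_0)+(T-\tau_j(v))\sigma(s_1).$$

Let $\omega>0$. The Stone–Weierstrass theorem provides $\Lambda_0\in\mathcal L(\mathcal Z,\mathbb R^k)$ and polynomials $Q_j$ with $|Q_j(\Lambda_0v)-\tau_j(v)|\le\omega$ on $\mathcal C$. Choose a smooth $h$ with values between $s_0$ and $s_1$, equal to $s_0$ on $(-\infty,\omega]$ and to $s_1$ on $[2\omega,\infty)$. For $u=(r,\xi,\zeta)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$, put

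$$\Phi(u)=\Big(1,\ 0,\ \big(h'(r-Q_j(\xi))\big)_{j=1}^m\Big),\qquad S(u)=\sum_j\sigma(\zeta_j)\mathbf 1_{A_j}.$$

Set $u_*=(0,0,(s_0,\dots,s_0))$ and $\Lambda v=(0,\Lambda_0v,0)$. For $v\in\mathcal C$, the solution of $\bar u'=\Phi(\bar u)$ with $\bar u(0)=u_*+\Lambda v$ has

$$\bar\zeta_j(t)=h\big(t-Q_j(\Lambda_0v)\big).$$

This equals $s_0$ for $t\le\tau_j(v)$ and $s_1$ for $t\ge\tau_j(v)+3\omega$. We can therefore fix $\omega$ so small that

$$\sup_{v\in\mathcal C}\Big\|\mathcal O(v)-v-\int_0^TS(\bar u(t))\,dt\Big\|\le\varepsilon/2.\tag{3.9}$$

Let $B$ be a closed ball containing the unit neighborhood of all these trajectories on $[0,T]$.

*Step 2: simulation on a small part of $\Omega$.* Let $\delta>0$. A nonaffine Lipschitz function is not a polynomial. Lemma 2.2(b), applied to $\sigma-\sigma(0)$, gives $a_i,w_i\in\mathbb R^{1+k+m}$ and $c_i\in\mathbb R$ with

$$\sup_{u\in B}\Big|\Phi(u)-\Lambda S(u)-\sum_{i=1}^Na_i\big[\sigma(w_i\cdot u+c_i)-\sigma(0)\big]\Big|\le\delta.\tag{3.10}$$

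Choose disjoint cubes $E_1,\dots,E_N\subset\Omega$ with union $E$. Cut each cube into $2J$ parallel slabs of equal thickness, and assign the slabs alternately to $E_i^+$ and $E_i^-$. Let $\lambda_i(z)$ be the mean of $z$ on $E_i^+$ minus its mean on $E_i^-$. Define the affine maps

$$\mathbf u(z)=u_*+\Lambda z+\sum_ia_i\lambda_i(z),\qquad H(u)=\sum_j\zeta_j\mathbf 1_{A_j\setminus E}+\sum_i(w_i\cdot u+c_i)\mathbf 1_{E_i^+},$$

and set $\mathcal Wz+b=H(\mathbf u(z))$. The operator $\mathcal W$ is bounded and has finite rank.

For $u\in B$, the function $\sigma(H(u))-S(u)$ vanishes off $E$ and has a pointwise bound independent of the cubes and of $J$. Fix the cubes so small that

$$\sup_{u\in B}\|\sigma(H(u))-S(u)\|\le\delta\qquad\text{for all }J.\tag{3.11}$$

The functionals $\lambda_i$ are now bounded uniformly in $J$. As $J\to\infty$, they tend to zero on uniformly continuous functions. By density they tend to zero on all of $\mathcal Z$, uniformly on compact sets. Fix $J$ with $|\sum_ia_i\lambda_i(v)|\le\delta$ on $\mathcal C$.

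*Step 3: the error.* Let $z'=\sigma(\mathcal Wz+b)$ with $z(0)=v\in\mathcal C$, and put $u(t)=\mathbf u(z(t))$. Then $|u(0)-\bar u(0)|\le\delta$ and

$$u'=\Lambda\sigma(H(u))+\sum_ia_i\big[\sigma(w_i\cdot u+c_i)-\sigma(0)\big].$$

By (3.10) and (3.11), $|u'-\Phi(u)|\le(1+\|\Lambda\|)\delta$ as long as $u\in B$. Since $\Phi$ is Lipschitz on $B$, Gronwall's inequality gives $|u-\bar u|\le C\delta$ up to the first exit from $B$, with $C$ independent of $\delta$ and $v$. For small $\delta$ there is therefore no exit in $[0,T]$. As $S$ is Lipschitz,

$$z(T)-v=\int_0^T\sigma(H(u(t)))\,dt=\int_0^TS(\bar u(t))\,dt+O(\delta).$$

Together with (3.9), this proves (iii). ∎

## 4. Application I: Universal approximation with prescribed lifting and projection

When the input and output spaces differ from the latent space, linear maps between them are needed. They can be fixed before the target is known.

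**Theorem 4.1.** *Let $\mathcal X$ and $\mathcal Y\ne\{0\}$ be Banach spaces, and fix $\mathcal P\in\mathcal L(\mathcal X,\mathcal Z)$ and $\mathcal R\in\mathcal L(\mathcal Z,\mathcal Y)$. Consider either*

*(a) the separation structure, with $\mathcal Z,\psi$ satisfying Theorem 3.1(ii); or*

*(b) the composition structure, with $\mathcal Z,\sigma$ as in Theorem 3.6, where $\sigma$ is onto or $\mathcal R\mathbf 1=0$.*

*The autonomous models $\mathcal R\circ\mathcal F^T_\theta\circ\mathcal P$, $T>0$, are universal if and only if $\mathcal P$ is injective and $\mathcal R$ has dense range.*

*Proof.* The models cannot distinguish inputs with the same image under $\mathcal P$, and their outputs lie in the range of $\mathcal R$. This proves necessity.

For sufficiency, we use only that $\mathcal P$ is injective on $\mathcal C$ and that $\mathcal O(\mathcal C)\subset\overline{\mathcal R\mathcal Z}$. By Lemma 2.2(a), $\mathcal O(v)-\mathcal R\mathcal Pv$ is uniformly close to a sum $\sum_i\rho_i(v)\mathcal Rg_i$. In case (b) we may take the functions $g_i$ bounded. Since $\mathcal P|_{\mathcal C}$ is a homeomorphism onto its image,

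$$\widetilde{\mathcal O}(\mathcal Pv)=\mathcal Pv+\sum_i\rho_i(v)g_i$$

defines a continuous map on $\mathcal P\mathcal C$. In case (a), or if $\sigma$ is onto, approximate it by Theorem 3.1 or 3.6.

In the remaining case, take $c$ in the interior of $I_\sigma$ and $T$ so large that each $c+g_i/T$ takes values in $I_\sigma$. Theorem 3.6 then applies to $\widetilde{\mathcal O}+Tc\mathbf 1$, and $\mathcal R$ annihilates the added constant. ∎

For separable $\mathcal X$ and $\mathcal Y$, one pair of maps works for all targets, all nonaffine Lipschitz scalar activations, and both structures. Take $\mathcal Z=L^2(\Omega)$ and an orthonormal sequence $\varphi_i\perp\mathbf 1$. Let $(x_i^*)$ be a bounded sequence in $\mathcal X^*$ that separates points, and let $(y_i)$ be dense in the unit ball of $\mathcal Y$. Then set

$$\mathcal Pv=\sum_i2^{-i}x_i^*(v)\varphi_i,\qquad\mathcal Rz=\sum_i2^{-i}(z,\varphi_i)y_i.\tag{4.1}$$

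The setting of [4] also permits finite-dimensional latent spaces, with a variable width. It is covered as follows.

**Corollary 4.2.** *Let $\mathcal X,\mathcal Y$ be Banach spaces, and let $\mathcal Z$ be a Banach space of functions containing the constants. Fix either structure and any nonaffine Lipschitz scalar activation. For every compact $\mathcal C\subset\mathcal X$, continuous $\mathcal O:\mathcal C\to\mathcal Y$, and $\varepsilon>0$, there are $D$, $\mathcal P\in\mathcal L(\mathcal X,\mathcal Z^D)$, $\mathcal R\in\mathcal L(\mathcal Z^D,\mathcal Y)$, and an autonomous flow with*

$$\sup_{v\in\mathcal C}\|\mathcal O(v)-\mathcal R\circ\mathcal F^T_\theta\circ\mathcal P(v)\|\le\varepsilon .$$

*The weight is a $D\times D$ matrix, and the flow is evaluated only on constant functions.*

*Proof.* The closed spans of $\mathcal C$ and $\mathcal O(\mathcal C)$ are separable. Use (4.1) for these subspaces, extending the $x_i^*$ by the Hahn–Banach theorem. The proof of Theorem 4.1 gives an autonomous model on $L^2(\Omega)$ with error at most $\varepsilon/2$.

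Let $\Pi$ be the averaging projection for a partition of $\Omega$ into $D$ sets of positive measure. Replace $\mathcal P,\mathcal W,b$ by $\Pi\mathcal P,\Pi\mathcal W,\Pi b$. We have $\|\Pi\|=1$, and $\Pi\to I$ uniformly on compact sets as the mesh tends to zero. The new vector fields are thus uniformly Lipschitz and converge uniformly on the compact set of original trajectories. By Gronwall's inequality, a fine partition gives error at most $\varepsilon$.

The new trajectories consist of step functions, so they define a flow of the same structure on $\mathbb R^D$. Identify $\mathbb R^D$ with the constants in $\mathcal Z^D$, and read each coordinate with a bounded functional that equals one at $\mathbf 1$. ∎

## 5. Application II: Universal approximation by one repeated layer

Because the parameters are constant, discretizing the flows gives networks in which all layers coincide. In contrast with [9], the repeated block is one layer, and there is no change of width, lifting, or projection.

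**Theorem 5.1.** *Let $\mathcal C\subset\mathcal Z$ be compact, $\mathcal O:\mathcal C\to\mathcal Z$ continuous, and $\varepsilon>0$. In each of the following cases there are $N$ and a layer $\mathcal S$ whose $N$th iterate satisfies $\sup_{v\in\mathcal C}\|\mathcal O(v)-\mathcal S^N(v)\|\le\varepsilon$.*

*(a) If $\mathcal Z,\psi$ satisfy Theorem 3.1(ii), one may take a plain layer $\mathcal S(z)=(I-h\psi)^{-1}(\widetilde{\mathcal W}z+\tilde b)$ with $0<h\operatorname{Lip}(\psi)<1$.*

*(b) If $\mathcal Z=L^p(\Omega)$ and $\sigma:\mathbb R\to\mathbb R$ is Lipschitz, nonaffine, and onto, one may take a residual layer $\mathcal S(z)=z+N^{-1}\sigma(\mathcal Wz+b)$.*

*Proof.* Choose an autonomous field $\Phi_\theta$ whose time-one map is within $\varepsilon/2$ of $\mathcal O$, and let $\Delta t=1/N$. In (b), use the explicit Euler step. In (a), use the splitting step of [4], with

$$\widetilde{\mathcal W}=I+\Delta t\,\mathcal W,\qquad\tilde b=\Delta t\,b,\qquad h=\alpha\Delta t.$$

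For large $N$, the inverse exists by the contraction principle.

In both cases, $\mathcal S$ has Lipschitz constant at most $1+O(\Delta t)$, and

$$\mathcal S(z)=z+\Delta t\,\Phi_\theta(z)+O\big(\Delta t^2(1+\|z\|)\big).$$

The exact time-$\Delta t$ map has the same expansion, and the exact trajectories from $\mathcal C$ are bounded. The errors therefore satisfy $E_0=0$ and $E_{j+1}\le(1+C\Delta t)E_j+C\Delta t^2$. Hence $E_N=O(\Delta t)$ uniformly on $\mathcal C$. ∎

For $\psi=\sigma_a$, we have $(I-h\psi)^{-1}(s)=\sigma_\gamma(s/(1-h))$ with $\gamma=(1-h)/(1-ah)$. Thus (a) gives an ordinary Leaky ReLU layer. As in [4], its slope depends on the accuracy.

## 6. Conclusions

In infinite dimensions, a neural flow needs no time dependence, additional channels, or trained input and output maps to be universal. For the separation structure, nonaffinity is the exact condition on a Lipschitz nonlinearity. For the composition structure on $L^p$, the range of a nonaffine Lipschitz activation determines the approximable operators.

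The results are qualitative, and the constructed weights can have very large norm. Theorem 3.1 uses the freedom to take $\alpha T$ small. It also requires $\psi$ to be Lipschitz in the latent norm, which can fail for pointwise activations on $H^s$ with $s>0$; those latent spaces are covered by Corollary 4.2. Finally, the single-channel weights are not convolutions. We leave open whether autonomous single-channel convolutional flows are universal without lifting and projection.

## Appendix A. Proof of Lemma 3.5

The memory is stored in chains of scalar variables. Each variable occupies a new direction of $\mathcal Z$, at a smaller scale than all preceding ones. This prevents $\psi$ from mixing the variables appreciably.

**1. Constants and kernels.** Put

$$\bar U=\sum_k\max_t\|U_k(t)\|,\qquad\bar\lambda=\max_k\|\lambda_k\|,\qquad A=\max_{k,\ v\in\mathcal C}\big(|\lambda_k(v)|+(1+T)|c_k|\big).$$

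By Gronwall's inequality, there is a constant $M_0$ bounding every continuous $\phi\ge0$ on an interval $[0,\tau]\subset[0,T]$ that satisfies

$$\phi(t)\le\max_{v\in\mathcal C}\|v\|+1+(1+\kappa)\bar UA+\alpha L\big(1+(1+\kappa)\bar U\bar\lambda\big)\int_0^t\phi\,ds.\tag{A.1}$$

Set $M_1=A+\alpha L\bar\lambda TM_0$ and $M=(1+\kappa)M_1+2$.

For $\mu\ge1$, let

$$\pi_j(t)=e^{-\mu t}\frac{(\mu t)^j}{j!},\qquad K=\mu\pi_0 .$$

A superscript $+$ on these kernels denotes multiplication by $e^{2\alpha Lt}$. On $[0,T]$,

$$K*\pi_{j-1}=\pi_j,\qquad K^+*\pi_{j-1}^+=\pi_j^+,\qquad0\le\pi_j^+-\pi_j\le\kappa\pi_j .$$

Extend $U_k$ constantly beyond $T$, put $J=\lceil2\mu T\rceil$, and form the truncated Szász–Mirakyan sums

$$U_k^\mu=\sum_{j=1}^JU_k(j/\mu)\pi_j,\qquad N_k^\mu=\sum_{j=1}^J\|U_k(j/\mu)\|\pi_j .$$

The weights $\pi_j(t)$, $j\ge0$, define a probability distribution on the points $j/\mu$ with mean $t$ and variance $t/\mu$. Chebyshev's inequality, uniform continuity, and $U_k(0)=0$ give

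$$U_k^\mu\to U_k,\qquad N_k^\mu\to\|U_k\|\qquad\text{uniformly on }[0,T]\text{ as }\mu\to\infty.\tag{A.2}$$

Also $\|U_k^\mu\|\le N_k^\mu\le\max_t\|U_k(t)\|$.

**2. Choice of the memory directions.** Fix $\mu$ and let $0<\delta\le1/2$. Constants in $O(\delta)$ may depend on $\mu$, but not on $\delta$, $v$, $t$, or the inputs introduced below.

Enumerate the pairs $(k,j)$, $1\le k\le m$, $1\le j\le J$, by $i=1,\dots,n$, and write $a_i=U_k(j/\mu)$. We choose $e_i,e_i^*$ successively. For $v\in\mathcal C$ and continuous inputs $\xi_1,\dots,\xi_n:[0,T]\to[-M,M]$, let $z^i$, $0\le i\le n$, solve

$$z'=-\mu z+\alpha\psi(z)+\mu\sum_{l=1}^n\xi_la_l+\mu\sum_{l=1}^i\delta^l\xi_le_l,\qquad z(0)=v .$$

Let $\mathcal K_i$ be the closure of the set of values $z^i(t)$, over all such $v$, all inputs, and all $t\in[0,T]$. It contains $\mathcal C$ and does not depend on $e_l$ for $l>i$.

The set $\mathcal K_i$ is compact. Indeed, $z^i=G+\alpha\pi_0*\psi(z^i)$, where

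$$G=\pi_0v+\sum_{l=1}^n(K*\xi_l)a_l+\sum_{l=1}^i\delta^l(K*\xi_l)e_l .$$

The functions $K*\xi_l$ are bounded by $M$ and are $2\mu M$-Lipschitz. By the Arzelà–Ascoli theorem, the functions $G$ form a relatively compact subset of $C([0,T];\mathcal Z)$. The solution of the integral equation depends Lipschitz continuously on $G$, by Gronwall's inequality, and compactness follows.

We can thus use Lemma 3.2 to choose $e_i,e_i^*$ with

$$\|e_i^*\|=e_i^*(e_i)=1,\qquad\|e_i\|\le2,\qquad\sup_{\mathcal K_{i-1}}|e_i^*|\le\delta^{i+1}.$$

For fixed $v$ and inputs, the increment $d_i=z^i-z^{i-1}$ satisfies

$$\|d_i-\delta^i(K*\xi_i)e_i\|\le\alpha L\,\pi_0*\|d_i\| .$$

Put $\widetilde K(t)=e^{\alpha Lt}K(t)$. Since $\alpha L\,\pi_0*\widetilde K=\widetilde K-K$, comparison with the corresponding linear integral equation gives $\|d_i\|\le2\delta^i\widetilde K*|\xi_i|$. Using $2(\widetilde K-K)\le K^+-K$, we conclude that

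$$\|d_i\|\le2(1+\kappa)M\delta^i,\qquad\|d_i-\delta^i(K*\xi_i)e_i\|\le\delta^i(K^+-K)*|\xi_i| .$$

Apply $\delta^{-i}e_i^*$ to $z^n=z^{i-1}+d_i+\sum_{l>i}d_l$. The first and last terms contribute $O(\delta)$, so

$$\big|\delta^{-i}e_i^*(z^n)-K*\xi_i\big|\le(K^+-K)*|\xi_i|+O(\delta).\tag{A.3}$$

**3. The autonomous equation.** With $i$ corresponding to $(k,j)$, define

$$x_{k,0}(z)=\lambda_k(z)+c_k/\mu,\qquad x_{k,j}(z)=\delta^{-i}e_i^*(z),$$

$$\mathcal Wz+b=-\mu z+\mu\sum_{i=(k,j)}x_{k,j-1}(z)\,(a_i+\delta^ie_i).$$

Then $\mathcal W+\mu I$ is bounded and has finite rank. Let $z$ solve $z'=\mathcal Wz+b+\alpha\psi(z)$ with $z(0)=v\in\mathcal C$, and abbreviate $x_{k,j}(z(t))$ to $x_{k,j}(t)$.

Initially, all $|x_{k,j}|$ are less than $M$. Let $\tau\in(0,T]$ be maximal such that they are at most $M$ on $[0,\tau]$. On this interval, $z=z^n$ for the inputs $\xi_i(t)=x_{k,j-1}(\min(t,\tau))$. Hence (A.3) applies. Until further notice, all estimates are on $[0,\tau]$.

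Let $\tilde\nu_k$ be $\nu_k$ with an additional atom $c_k/\mu$ at $0$. Since $\lambda_k(a_i)=0$ for every $i$,

$$\frac{d}{dt}\lambda_k(z)=-\mu\lambda_k(z)+\alpha\lambda_k(\psi(z))+O(\delta).$$

It follows that $x_{k,0}=\pi_0*\tilde\nu_k+O(\delta)$. We claim that, for $0\le j\le J$,

$$|x_{k,j}-\pi_j*\tilde\nu_k|\le(\pi_j^+-\pi_j)*|\tilde\nu_k|+O(\delta).\tag{A.4}$$

If this holds for $j-1$, then

$$|K*x_{k,j-1}-\pi_j*\tilde\nu_k|\le(K*\pi_{j-1}^+-\pi_j)*|\tilde\nu_k|+O(\delta).\tag{A.5}$$

Moreover, $|x_{k,j-1}|\le\pi_{j-1}^+*|\tilde\nu_k|+O(\delta)$, so (A.3) gives

$$|x_{k,j}-K*x_{k,j-1}|\le(\pi_j^+-K*\pi_{j-1}^+)*|\tilde\nu_k|+O(\delta).$$

Adding these two estimates proves (A.4) by induction.

The right side of (A.5) is at most $\kappa\,\pi_j*|\tilde\nu_k|+O(\delta)$. Variation of constants in the equation for $z$ therefore yields

$$\Big\|z-\pi_0v-\sum_kU_k^\mu*\tilde\nu_k\Big\|\le\kappa\sum_kN_k^\mu*|\tilde\nu_k|+\alpha L\,\pi_0*\|z\|+O(\delta).\tag{A.6}$$

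**4. Choice of $\delta$ and $\mu$.** For the given $\mu$, take $\delta$ so small that the remainders in (A.4) and (A.6) are at most $\min(1,\eta/2)$. Since

$$|\tilde\nu_k|([0,t])\le A+\alpha L\bar\lambda\int_0^t\|z\|\,ds,$$

estimate (A.6) shows that $\|z\|$ satisfies (A.1). Thus $\|z\|\le M_0$ and $|\tilde\nu_k|([0,\tau])\le M_1$. By (A.4),

$$|x_{k,j}|\le(1+\kappa)M_1+1=M-1 .$$

Maximality of $\tau$ now forces $\tau=T$.

The constants $M_0$ and $M_1$ do not depend on $\mu$. In (A.6), the term $\alpha L\,\pi_0*\|z\|$ is at most $\alpha LM_0/\mu$. By (A.2), replacing $U_k^\mu,N_k^\mu,\tilde\nu_k$ by $U_k,\|U_k\|,\nu_k$ introduces an error that also tends to zero as $\mu\to\infty$, uniformly in $v$ and $t$. Choose $\mu>\max(1,1/\eta)$ so that these errors total at most $\eta/2$, and then choose $\delta$ as above. This proves (3.2). ∎
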